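\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cC}{\mathcal{C}}

\title{Multi-Class Separation in Finite Closure Systems:\\ Pinwheels, Pasch Axioms, and Gear Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Kakutani closure system, any two disjoint closed sets can be enlarged to a partition of the ground set into closed sets. We ask for the smallest number $\kappa$ of classes for which such an enlargement can fail, and for the shape of this first failure. We show that it always consists of $\kappa$ sets arranged cyclically around a closed hole. As a first consequence, we extend Chepoi's characterization of Kakutani systems, including its form as the Pasch axiom, to any number of classes. For graphs, we then prove that $\kappa=k$ forces the gear with $k$ spokes as a minor. The known obstruction $K_{2,3}$ is the gear with two spokes. This determines the finite values of $\kappa$ in every minor-closed class and shows that outerplanar graphs allow the separation of arbitrarily many classes. Deciding $\kappa>k$ for graphs takes polynomial time for each fixed $k$, whereas deciding $\kappa=\infty$ is coNP-complete. Finally, we determine $\kappa$ for median graphs and for finite lattices. For lattices, its only values are $2$, $3$, $4$, and $\infty$.
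\end{abstract}

\section{Introduction}

This paper is about the following problem. \emph{Given} pairwise disjoint non-empty closed sets $A_1,\ldots,A_k$ of a closure system over a finite set $E$, \emph{find} closed sets $A_i'\supseteq A_i$ that partition $E$. In the language of machine learning, the $A_i$ are the closures of the training examples of $k$ classes, and a solution is a consistent classifier with closed classes.

The systems in which every instance with $k=2$ has a solution are called \emph{Kakutani}. Seiffarth, Horv\'ath, and Wrobel~\cite{SHW} showed that a greedy algorithm finds the solution in these systems. They also proved that the closure system defined by the shortest paths of a graph is Kakutani if the graph has no $K_{2,3}$ minor. Success with two classes does not, however, imply success with three: the cube graph is Kakutani, but it has three disjoint edges that cannot be enlarged to a partition. Accordingly, we define the \emph{Kakutani number} $\kappa$ as the smallest $k$ for which some instance has no solution. What does a failure with $\kappa$ classes look like? In particular, what takes the place of $K_{2,3}$?

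Our answer rests on a structure theorem for abstract closure systems. Every failure is caused by a \emph{pinwheel}, a cyclic sequence of classes in which each class is prevented by its successor from absorbing a certain center. We prove that if a pinwheel is as short as possible and its classes cannot be enlarged, then its centers form a closed set $U$. Moreover, adding all of $U$ to a class generates nothing outside $U$, that class, and its successor (Thm.~\ref{thm:hole}). From this we derive that if closedness can be tested on subsets of at most $d$ elements, then the first failure already occurs with at most $d$ examples per class (Thm.~\ref{thm:arity}). For $d=2$, the condition $\kappa>k$ becomes a \emph{cyclic Pasch axiom} on at most $2k+1$ points. The two-class cases of these last statements are Chepoi's theorems~\cite{Chepoi94}.

We then turn to \emph{graphs}. The gear $\Gamma_k$ is a cycle of length $2k$ with a hub joined to every second vertex, so that $\Gamma_2=K_{2,3}$. Our main result (Thm.~\ref{thm:gear}) states that for all integers $k\ge2$,
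\[
\kappa(G)=k \ \Longrightarrow\ \Gamma_k \text{ is a minor of } G,
\qquad\text{and}\qquad \kappa(\Gamma_k)=k .
\]
Thus, excluding $K_{2,3}$ makes the greedy algorithm succeed for \emph{every} number of classes. Furthermore, in a minor-closed class, some fixed number of classes suffices to test this property if and only if a wheel is excluded. For arbitrary graphs the property is coNP-complete to recognize, although each fixed number of classes can be tested in polynomial time. Regarding \emph{lattices}, we show that any number of classes can be separated exactly when none of four small lattices occurs as a sublattice.

Sections~\ref{sec:related} and~\ref{sec:prelim} contain related work and notation. Section~\ref{sec:multi} introduces the problem and pinwheels, and Section~\ref{sec:kak} presents the general results. Graphs and lattices are treated in Section~\ref{sec:domain}, and open problems in Section~\ref{sec:conclusion}. The two hardness proofs are in Appendix~\ref{app}.

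\section{Related Work}\label{sec:related}

For two classes, the Kakutani property is the separation axiom $S_4$ of abstract convexity~\cite{Vel}. Ellis~\cite{Ellis} related it to the Pasch axiom under the assumption of join-hull commutativity. Chepoi~\cite{Chepoi94} removed this assumption and treated all arities; see also~\cite{Kubis} and the account in~\cite{Chepoi24}. We use his notion of shadows, and our generalization does not assume join-hull commutativity either. Recent algorithms for separation in special graph classes~\cite{Nair} also concern two classes.

The name ``$k$-Kakutani'' was suggested in the concluding remarks of~\cite{SHW}. Its authors observe that their results on maximal separation carry over to several classes, and they leave the partitioning problem open. We know of no earlier characterization of the $k$-Kakutani property for $k\ge3$. Without prescribed examples, partitioning a graph into a fixed number $k\geq 2$ of convex sets is NP-complete~\cite{Artigas}, but polynomial for bipartite graphs~\cite{Grippo}. Learning such partitions is studied in~\cite{Sokolov}.

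Pinwheel configurations are familiar from the Euclidean plane; for points enclosed by convex sets in $\mathbb{R}^d$, see~\cite{KP}. Obtaining graph minors by contracting convex sets goes back to the bounds of Duchet and Meyniel~\cite{DM} on Helly and Radon numbers.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Closure Systems}
A \emph{closure system} $(E,\cC)$ consists of a finite non-empty set $E$ and an intersection-closed family $\cC\subseteq2^E$ containing $E$. The members of $\cC$ are \emph{closed}, and $\rho(X)$ is the smallest closed superset of $X$. We assume throughout that $\emptyset$ and all singletons are closed. We write $X+e$ for $X\cup\{e\}$, $X-e$ for $X\setminus\{e\}$, and $[x,y]$ for $\rho(\{x,y\})$. A \emph{$d$-polytope} is the closure of at most $d$ elements. The system is \emph{$d$-ary}, for $d\ge2$, if a set $C$ is closed whenever $\rho(X)\subseteq C$ for all $X\subseteq C$ with $|X|\le d$.

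\paragraph{Separation of Two Sets}
A \emph{half-space} is a closed set $H$ with closed complement $H^c$. The system is \emph{Kakutani} if for any disjoint non-empty closed sets $A,B$, some half-space contains $A$ and misses $B$.

\begin{Theorem}[Chepoi~\cite{Chepoi94}]\label{thm:chepoi}
A $d$-ary closure system is Kakutani if and only if any two disjoint $d$-polytopes are separated by a half-space. For $d=2$ this is equivalent to the Pasch axiom: $x\in[u,v]$ and $y\in[u,w]$ imply $[x,w]\cap[y,v]\ne\emptyset$.
\end{Theorem}

The \emph{shadow} of $B$ with respect to $X$ is $B/X=\{e\in E:\rho(X+e)\cap B\neq\emptyset\}$.

\begin{Proposition}[\cite{Chepoi94}]\label{pr:shadow}
In a Kakutani closure system, $B/X$ is closed for every non-empty closed set $B$ and every $X\subseteq E$.
\end{Proposition}
\begin{proof}
If $e\notin B/X$, some half-space $H\supseteq B$ misses $X+e$. For $f\notin H$ we have $\rho(X+f)\subseteq H^c$, so $B/X\subseteq H$. Hence $B/X$ is an intersection of closed sets.
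\end{proof}

\paragraph{Graphs}
In a finite connected graph $G$, a vertex set is closed if it contains all shortest paths between its elements. As in~\cite{SHW}, this is called the \emph{$\gamma$-closure system} of $G$. It is $2$-ary, and we attribute its properties to $G$ itself.

\section{Multi-Class Separation in Closure Systems}\label{sec:multi}

A \emph{packing} is a sequence $(A_1,\ldots,A_k)$, $k\ge1$, of pairwise disjoint non-empty closed sets. It is \emph{extended} by a packing $(A_1',\ldots,A_k')$ if $A_i\subseteq A_i'$ for all $i$. A packing is \emph{maximal} if it has no other extension than itself, and \emph{separable} if some extension partitions $E$. Elements lying in no member are \emph{uncovered}.

\begin{problem}[\sc $k$-Class Separation]
\emph{Given} a closure system and a packing with $k$ members, \emph{decide} whether the packing is separable.
\end{problem}

A system is \emph{$k$-Kakutani} if all packings with at most $k$ members are separable. Its \emph{Kakutani number} $\kappa\ge2$ is the least $k$ for which it is not $k$-Kakutani. If there is no such $k$, we put $\kappa=\infty$ and call the system \emph{totally Kakutani}.

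The greedy algorithm of~\cite{SHW} applies to $k$ classes as follows. Consider each element $e$ once. If $e$ is uncovered and some $\rho(A_i+e)$ misses all other members, replace one such $A_i$ by $\rho(A_i+e)$. By monotonicity, the result is a maximal packing, found with at most $k|E|$ closure operator calls.

For disjoint closed sets $A,B$, we write $A\to_z B$ if $\rho(A+z)\cap B\ne\emptyset$. A \emph{pinwheel} of \emph{length} $k\ge2$ with \emph{center} $z$ is a packing satisfying
\[
A_1\to_z A_2\to_z\cdots\to_z A_k\to_z A_1 .
\]
Indices in cyclic sequences are always taken modulo the length.

\begin{Proposition}\label{pr:pinwheel}
Pinwheels are not separable. If a maximal packing leaves $z$ uncovered, then some of its members form a pinwheel with center $z$. Consequently, $\kappa$ is the length of a shortest pinwheel, and the greedy algorithm returns a partition for all inputs with at most $k$ classes if and only if $k<\kappa$.
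\end{Proposition}
\begin{proof}
A center is uncovered, as $z\in A_i$ would give $\rho(A_i+z)=A_i$. Every extension of a pinwheel is a pinwheel with the same center, which proves the first claim. In a maximal packing with $z$ uncovered, every member has an arrow $\to_z$ to another member, so these arrows contain a directed cycle. The last claim follows from the first two.
\end{proof}

\begin{Example}\label{ex:gear}
For $k\ge2$, the \emph{gear} $\Gamma_k$ consists of a cycle $b_1a_1b_2a_2\cdots b_ka_k$ and a vertex $z$ adjacent to all $b_i$. Since $b_{i+1}\in[a_i,z]$, the edges $\{b_i,a_i\}$ form a pinwheel with center $z$ (see Fig.~\ref{fig:gears}). Hence $\kappa(\Gamma_k)\le k$.
\end{Example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={circle,fill,inner sep=1.3pt}]
\foreach \k in {2,3,4}{
\begin{scope}[shift={(3.2*\k,0)}]
\node[v] at (0,0) {};
\foreach \i in {1,...,\k}{
\draw (0,0)--({360*\i/\k}:0.8);
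\draw[ultra thick] ({360*\i/\k}:0.8) node[v]{} -- ({360*(\i+0.5)/\k}:1.13) node[v]{};
\draw ({360*(\i+0.5)/\k}:1.13)--({360*(\i+1)/\k}:0.8);}
\end{scope}}
\end{tikzpicture}
\caption{The gears $\Gamma_2=K_{2,3}$, $\Gamma_3$, and $\Gamma_4$. The bold edges form pinwheels.}
\label{fig:gears}
\end{figure}

With $\kappa$ classes, the problem itself can already be intractable (see Appendix~\ref{app} for the proof).

\begin{Theorem}\label{thm:np}
For each $k\ge3$, {\sc $k$-Class Separation} is NP-complete for $(k-1)$-Kakutani closure systems given by lists of implications.
\end{Theorem}

\section{$k$-Kakutani Closure Systems}\label{sec:kak}

Any shortest pinwheel extends to one that is a maximal packing. The next theorem describes these pinwheels.

\begin{Theorem}\label{thm:hole}
Suppose $3\le k=\kappa<\infty$. Let $(A_1,\ldots,A_k)$ be a pinwheel that is a maximal packing, and let $U$ be the set of all its centers. Then $U$ is closed and, for all $i$,
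\begin{equation}\label{eq:hole}
\rho(A_i\cup U)\subseteq A_i\cup A_{i+1}\cup U .
\end{equation}
\end{Theorem}
\begin{proof}
Let $u$ be uncovered. The arrows $\to_u$ between the members contain a directed cycle, but none of length less than $k$. Thus they form a single cycle through all members, since any further arrow would create a shorter one. In other words, there is a cyclic permutation $\sigma_u$ such that the only members met by $\rho(A_i+u)$ are $A_i$ and $A_{\sigma_u(i)}$. We have $u\in U$ exactly if $\sigma_u(i)=i+1$ for all $i$.

For each $i$, delete $A_{i+1}$ and extend the remaining $k-1$ members to a partition of $E$. Let $P_i$ be the part containing $A_i$. Then
\begin{equation}\label{eq:parts}
P_i\cap A_j=\emptyset\qquad\text{for } j\notin\{i,i+1\}.
\end{equation}
If an uncovered element $u$ lies in the part containing $A_j$, then this part meets $A_{\sigma_u(j)}$, which forces $\sigma_u(j)=i+1$. Hence $u\in P_i$ if and only if $\sigma_u(i)=i+1$. As $k\ge3$, the set $A_j$ misses $P_{j+1}$ by (\ref{eq:parts}). Therefore $U=P_1\cap\cdots\cap P_k$, and $U$ is closed.

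By symmetry, it suffices to prove (\ref{eq:hole}) for $i=k$. Suppose it fails. Since $\rho(A_k\cup U)\subseteq P_k$, there is then an uncovered element $v\in\rho(A_k\cup U)\setminus U$. The only permutation of $\{1,\ldots,k\}$ that increases every $m<k$ is the cyclic shift. Thus $\sigma_v(m)<m$ for some $m$ with $2\le m<k$. The set $B=\rho(A_m+v)$ therefore misses $A_{m+1},\ldots,A_k$. It also misses $U$, because $\rho(A_m+u)$ meets $A_{m+1}$ for every $u\in U$.

Choose an inclusion-minimal set $Z\subseteq U$ such that $\rho(A_k\cup Z)$ meets $B$. It exists because of $v$, and it is non-empty. Take $z\in Z$ and put $A'=\rho(A_k\cup(Z-z))$. Then $A'$ misses $B$, and $A'\to_z B$. Moreover, $A'\subseteq P_k$ misses $A_2,\ldots,A_{k-1}$. Since $B\supseteq A_m$, $A'\supseteq A_k$, and $z\in U$, the sequence
\[
(B,A_{m+1},\ldots,A_{k-1},A')
\]
is a pinwheel with center $z$. Its length is $k-m+1<k$, a contradiction.
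\end{proof}

We now generalize Thm.~\ref{thm:chepoi}. The difficulty is that, even in a $2$-ary system, an arrow $A\to_z B$ may result from a chain of closure steps using several elements of $A$. In a $d$-ary system, call the arrow \emph{short} if $\rho(X+z)$ meets $B$ for some $X\subseteq A$ with $|X|\le d-1$. Such a set $X$ is a \emph{witness}. We shorten the arrows one at a time, changing both the members and the center.

\begin{Theorem}\label{thm:arity}
A $d$-ary closure system with $3\le\kappa<\infty$ has a pinwheel of length $\kappa$ all of whose arrows are short. Consequently, for every $k\ge2$, a $d$-ary closure system is $k$-Kakutani if and only if every packing of at most $k$ $d$-polytopes is separable.
\end{Theorem}
\begin{proof}
For the first claim, put $k=\kappa$. Choose a pinwheel $(A_1,\ldots,A_k)$ and a center $z_0$ such that the first $j$ arrows are short, with $j$ as large as possible. Let $X_i\subseteq A_i$ ($1\le i\le j$) be their witnesses, and suppose $j<k$. Extensions preserve witnesses, so we may assume that the packing is maximal. With $U$ as in Thm.~\ref{thm:hole}, put
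\[
A=A_{j+1},\qquad T=U\cap\bigcap_{i=1}^{j}(A_{i+1}/X_i).
\]
The set $T$ contains $z_0$. It is closed by Proposition~\ref{pr:shadow}, but $A\cup T$ is not, since its closure meets $A_{j+2}$. Hence there are $Y\subseteq A\cup T$ with $|Y|\le d$ and $y\in\rho(Y)\setminus(A\cup T)$. By (\ref{eq:hole}), one of the following two cases holds.
\begin{enumerate}[label=(\roman*)]
\item $y\in A_{j+2}$. Put $B=A_{j+2}$.
\item $y\in U\setminus T$. Choose $i\le j$ such that $B=\rho(X_i+y)$ misses $A_{i+1}$. Then $B\subseteq A_i\cup U$ by (\ref{eq:hole}). Furthermore, $B$ misses $T$, as $\rho(X_i+t)$ meets $A_{i+1}$ for all $t\in T$.
\end{enumerate}
In both cases, $B$ is closed, misses $A\cup T$, and meets $\rho(Y)$. Keep $B$ fixed. Among all $Y\subseteq A\cup T$ with $|Y|\le d$ and $\rho(Y)\cap B\ne\emptyset$, now choose one minimizing $|Y\cap T|$. Since $A$ is closed, there exists $z\in Y\cap T$. Choose $b\in A\cap\rho(X_j+z)$ if $j\ge1$, and $b\in A\cap\rho(A_k+z)$ if $j=0$. Define
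\[
A'=\rho((Y-z)+b).
\]
By the choice of $Y$, the set $A'$ misses $B$. The arrow $A'\to_z B$ holds and is short, with witness $Y-z$. By (\ref{eq:hole}), $A'\subseteq A\cup A_{j+2}\cup U$.

In case (i) we get $A'\subseteq A\cup U$, so replacing $A$ by $A'$ gives a packing. As $z\in T$ and $b\in A'$, it is a pinwheel with center $z$ whose first $j+1$ arrows are short. This contradicts the choice of $j$.

In case (ii), $A'$ misses $A_2,\ldots,A_j$, so $(B,A_{i+1},\ldots,A_j,A')$ is a packing. It is a pinwheel with center $z$, and its arrows have the witnesses $X_i,\ldots,X_j,Y-z$. Its length is $j-i+2\le k$, and hence equals $k$. This again contradicts the choice of $j$, and the first claim follows.

For the second claim, we need a non-separable packing of $\kappa$ $d$-polytopes whenever $\kappa$ is finite. If $\kappa=2$, Thm.~\ref{thm:chepoi} provides one. Otherwise, take a pinwheel as in the first claim, with center $z$ and witnesses $X_i$, and pick $b_{i+1}\in A_{i+1}\cap\rho(X_i+z)$. The $d$-polytopes $\rho(X_i+b_i)\subseteq A_i$ form a pinwheel.
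\end{proof}

\begin{Corollary}[Cyclic Pasch axiom]\label{cor:pasch}
A $2$-ary closure system is $k$-Kakutani if and only if, for $2\le\ell\le k$ and all $z,a_1,b_1,\ldots,a_\ell,b_\ell\in E$,
\[
b_{i+1}\in[a_i,z]\text{ for all } i\in\mathbb{Z}_\ell
\ \Longrightarrow\
[a_i,b_i]\cap[a_j,b_j]\ne\emptyset\text{ for some } i\ne j .
\]
For $|E|=n$, this can be decided with $O(n^2)$ closure operator calls and $O(k^2n^{2k+1})$ further time.
\end{Corollary}
\begin{proof}
A violation is a pinwheel of length $\ell$. Conversely, a violation with $\ell=\kappa$ is given by Thm.~\ref{thm:chepoi} if $\kappa=2$, and by the last paragraph of the preceding proof if $3\le\kappa<\infty$. To test the condition, compute all sets $[x,y]$, tabulate in time $O(n^5)$ which pairs of them intersect, and go through all tuples.
\end{proof}

\section{Domain Specific Results}\label{sec:domain}

\subsection{Closure Systems over Graphs}

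Let $\mathcal P$ be a family of paths of a graph that is closed under taking subpaths and connects every pair of vertices. Call a vertex set closed if it contains every path of $\mathcal P$ whose ends it contains. We refer to this as a \emph{path closure system}. Its non-empty closed sets induce connected subgraphs. Examples are given by shortest paths, with or without positive edge weights, and by induced paths.

\begin{lemma}\label{lem:minor}
If a path closure system over $G$ has $3\le k=\kappa<\infty$, then $\Gamma_k$ is a minor of $G$. Moreover, in the situation of Thm.~\ref{thm:hole}, every $A_i$ is joined to $U$ by an edge.
\end{lemma}
\begin{proof}
Take $A_1,\ldots,A_k$ and $U$ as in Thm.~\ref{thm:hole}. The set $A_i\cup U$ is not closed. Hence some path $Q_i\in\mathcal P$ has its ends in this set and a non-empty interior outside it. Since $A_i$ and $U$ are closed, one end $a_i$ lies in $A_i$ and the other in $U$. By (\ref{eq:hole}), the interior $R_{i+1}$ of $Q_i$ lies in $A_{i+1}$. This proves the second claim.

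We show that $a_i\notin R_i$. Otherwise, as $R_i\subseteq\rho(A_{i-1}\cup U)$, this closed set would contain both ends of $Q_i$, and therefore $R_{i+1}$. But it misses $A_{i+1}$, by (\ref{eq:hole}) and $k\ge3$.

In the connected graph induced by $A_i$, take a shortest path from $a_i$ to $R_i$, and let $S_i$ be the set of its vertices outside $R_i$. The sets $U,R_1,S_1,\ldots,R_k,S_k$ are non-empty, connected, and pairwise disjoint. Each $R_i$ is adjacent to $U$ and $S_i$, and each $S_i$ is adjacent to $R_{i+1}$. Contracting these sets gives a $\Gamma_k$ minor.
\end{proof}

To see that the lemma is sharp, we determine $\kappa$ for \emph{median} graphs. These are the graphs in which, for any three vertices, exactly one vertex lies on a shortest path between each two of them. Median graphs are bipartite and Kakutani, and they have the \emph{Helly property}: pairwise intersecting closed sets have a common vertex~\cite{Vel,BC}.

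A \emph{split} is a pair $\{H,H^c\}$ of non-empty half-spaces. Two splits \emph{cross} if each side of one meets each side of the other. The \emph{crossing graph} (cf.~\cite{KM}) has the splits as vertices and the crossing pairs as edges. In a bipartite graph, an edge $uv$ is cut by at most one split, because every vertex has to be on the side of the nearer of $u$ and $v$.

\begin{Theorem}\label{thm:median}
The Kakutani number of a median graph equals the girth $g$ of its crossing graph, where $g=\infty$ if there is no cycle.
\end{Theorem}
\begin{proof}
Suppose $\kappa=k<\infty$, and take $A_i$ and $U$ as in Thm.~\ref{thm:hole}. By (\ref{eq:hole}), $A_i$ misses $\rho(A_{i+1}\cup U)$, so some half-space $H_i\supseteq A_i$ misses $A_{i+1}\cup U$. Let $h_i$ be its split. The set $A_i$ meets $H_{i+1}$, since otherwise $\rho(A_i\cup U)\subseteq H_{i+1}^c$ would miss $A_{i+1}$. All $H_i$ miss $U$, and $A_{i+1}$ meets $H_{i+1}$ and $H_{i+2}$ but not $H_i$. Hence $h_i$ differs from $h_{i+1}$ and $h_{i+2}$.

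An edge between $A_i$ and $U$ is cut by $h_i$ and thus not by $h_{i+1}$. Its end in $A_i$ therefore lies in $H_i\setminus H_{i+1}$. The other three intersections of sides contain $A_i\cap H_{i+1}$, $A_{i+1}$, and $U$. So $h_1,\ldots,h_k$ is a closed non-backtracking walk in the crossing graph, and $g\le k$.

Conversely, let $h_1,\ldots,h_g$ be a shortest cycle in the crossing graph; it has no chord. For distinct non-consecutive $i,j$, there is exactly one pair of disjoint sides $X_{ij}\in h_i$, $X_{ji}\in h_j$. The side $X_{ij}$ does not depend on $j$. Indeed, $X_{i,j+1}=X_{ij}^c$ would give $X_{ji}\subseteq X_{i,j+1}$ and hence $X_{ji}\cap X_{j+1,i}=\emptyset$, although $h_j$ and $h_{j+1}$ cross. Denote this side by $H_i$; for $g=3$, choose $H_i\in h_i$ arbitrarily.

The sets $A_i=H_i\setminus H_{i-1}$ form a packing. We use the Helly property three times. First, the sets $H_i^c$ have a common vertex $z$. Second, $H_{i-1}^c$, $H_i$, and $H_{i+1}$ intersect pairwise, so $A_i$ meets $H_{i+1}$. Third, $\rho(A_i+z)$, $H_{i+1}$, and $H_i^c$ now intersect pairwise, so $A_i\to_z A_{i+1}$. Hence $\kappa\le g$.
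\end{proof}

We can now prove the main result.

\begin{Theorem}\label{thm:gear}
Let $k\ge2$ be an integer. Every connected graph $G$ with $\kappa(G)=k$ has $\Gamma_k$ as a minor, and $\kappa(\Gamma_k)=k$.
\end{Theorem}
\begin{proof}
For $k\ge3$, the first claim is Lemma~\ref{lem:minor}. For $k=2$, it is the theorem of~\cite{SHW} that graphs without a $K_{2,3}$ minor are Kakutani.

By Example~\ref{ex:gear}, it remains to show $\kappa(\Gamma_k)\ge k$ for $k\ge3$. If $k\ge4$, then $\Gamma_k$ is a plane graph whose inner faces are quadrangles and whose inner vertex has degree at least four. Such graphs are median~\cite{BCE}. The splits of $\Gamma_k$ are given by the sets $\{a_{i-1},b_i,a_i\}$, and its crossing graph is a $k$-cycle. Thus Thm.~\ref{thm:median} applies.

For $k=3$ we verify the Pasch axiom. The graph $\Gamma_3$ is the isometric subgraph of the cube formed by the proper subsets of $\{1,2,3\}$. Hence $[x,w]$ consists of the proper subsets between $x\cap w$ and $x\cup w$. Let $x\in[u,v]$, $y\in[u,w]$, and $t=(x\cap w)\cup(y\cap v)$. From $y\cap v\subseteq(u\cap v)\cup w\subseteq x\cup w$ we get $t\subseteq x\cup w$, and symmetrically $t\subseteq y\cup v$. If $x=w$ or $y=v$, this shows that $t$ is a proper subset. Otherwise $|x\cap w|,|y\cap v|\le1$, and $t$ is again proper. Thus $t\in[x,w]\cap[y,v]$.
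\end{proof}

For $k\ge3$, the \emph{wheel} $W_k$ is a $k$-cycle with a hub joined to all its vertices.

\begin{Corollary}\label{cor:minor}
The following statements hold for connected graphs.
\begin{enumerate}[label=(\roman*)]
\item Graphs without a $K_{2,3}$ minor, in particular outerplanar graphs, are totally Kakutani.
\item A graph without a $W_k$ minor is totally Kakutani if and only if it is $(k-1)$-Kakutani. For fixed $k$, this can be decided in polynomial time. In particular, Kakutani graphs without a $K_4$ minor are totally Kakutani.
\item The finite Kakutani numbers occurring in a minor-closed class $\mathcal G$ are exactly the $k$ with $\Gamma_k\in\mathcal G$. They are bounded if and only if $\mathcal G$ excludes a wheel.
\end{enumerate}
\end{Corollary}
\begin{proof}
Every gear has $K_{2,3}$ as a minor, $W_k$ is a minor of $\Gamma_\ell$ for $\ell\ge k$, and $\Gamma_k$ is a subgraph of $W_{2k}$. Now apply Thm.~\ref{thm:gear} and Corollary~\ref{cor:pasch}.
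\end{proof}

\begin{remark}
Excluding $K_{2,4}$ instead of $K_{2,3}$ leaves every value of $\kappa$ possible. Indeed, deleting the hub of a gear leaves a cycle, whereas deleting any vertex of $K_{2,4}$ leaves a vertex of degree at least three. So no gear has a $K_{2,4}$ minor.
\end{remark}

By Corollary~\ref{cor:pasch}, $k$-Kakutani graphs can be recognized in polynomial time for each fixed $k$. Unless $\mathrm{P}=\mathrm{NP}$, this cannot be done for all $k$ at once (see Appendix~\ref{app} for the proof).

\begin{Theorem}\label{thm:conp}
Deciding whether a graph is totally Kakutani is coNP-complete. For each fixed $k\ge2$, this remains true for $k$-Kakutani graphs of radius two.
\end{Theorem}

\subsection{Closure Systems over Lattices}

In the \emph{$\lambda$-closure system} of a finite lattice $L$, the closure of a non-empty set $X$ is the interval from $\inf X$ to $\sup X$. This system is Kakutani if and only if $L$ is distributive (see~\cite{Kubis,SHW}), that is, if $L$ has neither the diamond $M_3$ nor the pentagon $N_5$ as a sublattice~\cite{DP}. Two further lattices account for all larger numbers of classes: the eight-element Boolean lattice $\mathbf 2^3$, and the product $\mathbf 3^2$ of two three-element chains.

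\begin{Theorem}\label{thm:lattice}
Let $L$ be a finite distributive lattice. Then
\[
\kappa(L)=
\begin{cases}
3 & \text{if $\mathbf 2^3$ is a sublattice of $L$,}\\
4 & \text{if $\mathbf 3^2$ is a sublattice of $L$, but $\mathbf 2^3$ is not,}\\
\infty & \text{otherwise.}
\end{cases}
\]
Thus, a finite lattice is totally Kakutani if and only if it has none of $M_3$, $N_5$, $\mathbf 2^3$, and $\mathbf 3^2$ as a sublattice.
\end{Theorem}
\begin{proof}
Represent $L$ as the lattice of down-sets of a poset $J$~\cite{DP}. Its cover graph is median, and the $\gamma$-closure system of this graph is the $\lambda$-closure system of $L$~\cite{Vel}. Each $p\in J$ defines a split, according to whether a down-set contains $p$. These splits cut all edges, so there are no others. Two of them cross exactly if the corresponding elements are incomparable. By Thm.~\ref{thm:median}, $\kappa(L)$ is therefore the girth $g$ of the incomparability graph of $J$. In particular, $\kappa(\mathbf 2^3)=3$ and $\kappa(\mathbf 3^2)=4$.

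We recall the classical argument that $g\in\{3,4,\infty\}$. Let $p_0,\ldots,p_{g-1}$ be a chordless cycle with $g\ge5$ and with $p_0$ minimal among its elements. Then $p_0<p_2$ and $p_0<p_{g-2}$. As $p_1$ and $p_{g-1}$ are incomparable with $p_0$, it follows that $p_1<p_{g-2}$ and $p_{g-1}<p_2$. Now either order of $p_1$ and $p_{g-1}$ makes two consecutive elements comparable, a contradiction.

If $g=3$, then $J$ has an antichain $\{p,q,r\}$. Let $Z$ consist of the elements strictly below one of these three. The down-sets $Z\cup S$ with $S\subseteq\{p,q,r\}$ form a copy of $\mathbf 2^3$.

If $g=4$, there are $p<p'$ and $q<q'$ with all other pairs incomparable. The sets $I=\{x:p\le x\le p'\}$ and $I'=\{x:q\le x\le q'\}$ are disjoint. Put $Z=\{x:x\le p'\text{ or }x\le q'\}\setminus(I\cup I')$. The sets $Z\cup S\cup S'$ with $S\in\{\emptyset,\{p\},I\}$ and $S'\in\{\emptyset,\{q\},I'\}$ are down-sets and form a copy of $\mathbf 3^2$.

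It remains to note that $\kappa(L)\le\kappa(M)$ for every sublattice $M$. The intervals from $x$ to $y$ and from $x'$ to $y'$ intersect if and only if $x\vee x'\le y\wedge y'$. Adding $z$ to the first one generates the interval from $x\wedge z$ to $y\vee z$. These expressions have the same values in $M$ and $L$, so a pinwheel of $M$ yields one of the same length in $L$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The exponent in Corollary~\ref{cor:pasch} grows with $k$. We do not know whether $k$-Kakutani graphs can be recognized in time $f(k)\,n^{O(1)}$. Another open case is that of totally Kakutani planar graphs: all gears are planar, so Corollary~\ref{cor:minor} gives no recognition algorithm, while our hardness construction need not be planar. Finally, Thm.~\ref{thm:np} uses $3$-ary closure systems. It would be interesting to determine the complexity of {\sc $3$-Class Separation} for Kakutani graphs.

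\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
An implication $X\Rightarrow e$ requires every closed superset of $X$ to contain $e$. Membership in NP is clear. We reduce from the $k$-colorability of a graph $F$. The ground set consists of the vertices of $F$ and new elements $a_i,b_i$ ($i\in\mathbb Z_k$). The implications are
\[
\{a_i,x,y\}\Rightarrow b_{i+1}\quad\text{for all edges $xy$ of $F$},
\qquad
\{a_i,b_j\}\Rightarrow b_{i+1}\quad\text{for } j\ne i .
\]
For a vertex set $Y$ of $F$, the set $Y\cup\{a_i,b_i\}$ is closed exactly if $Y$ is independent. Hence the packing formed by the sets $\{a_i,b_i\}$ is separable exactly if $F$ is $k$-colorable.

Let $(C_1,\ldots,C_\ell)$ be any pinwheel, with center $z$. Implications generate only elements $b_j$, so for every $t$ there is an element $b_{j(t+1)}\in C_{t+1}\cap\rho(C_t+z)$. Put $i=j(t+1)-1$. Generating $b_{i+1}$ requires $a_i\in C_t+z$. If $z=a_i$, then $C_{t+1}+z$ is closed, which is impossible in a pinwheel. Thus $a_i\in C_t$. Since $C_t$ contains $b_{j(t)}$ but not $b_{i+1}$, we get $j(t)=i$. So $j(t+1)=j(t)+1$ for all $t$, and $k$ divides $\ell$. Hence the system is $(k-1)$-Kakutani.
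\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conp}]
A pinwheel certifies a negative answer, so the problem is in coNP. For hardness we reduce from 3-SAT, adapting the idea of the reduction for paths avoiding forbidden pairs~\cite{GMO}. Let $\varphi$ have $m\ge k$ clauses, none containing complementary literals; clauses may be repeated to achieve $m\ge k$. Two occurrences of literals \emph{conflict} if the literals are complementary.

\medskip\noindent\emph{Construction.}
We first build a graph $R$ from vertices called \emph{posts}, joined by internally disjoint paths called \emph{links}. An $\ell$-link has length $\ell\in\{1,2,3\}$. Vertices that are not posts are \emph{inner}. Start with posts $c_j$ ($j\in\mathbb Z_m$), the \emph{junctions}. For each occurrence in the $j$th clause, add a \emph{route} from $c_j$ to $c_{j+1}$. If the occurrence has $r$ conflicts, the route consists of a $2$-link followed by $2r+1$ \emph{blocks}. Each block consists of a $3$-link, a $1$-link, and a $2$-link, in this order. Assign the $2$-links of the $r$ even-numbered blocks bijectively to the conflicts. For each conflicting pair, identify the two assigned links so that the two routes traverse the resulting \emph{shared} link in opposite directions.

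Each post lies on at most one $1$-link and at most one $3$-link. The ends of a $1$-link are called \emph{partners}. Junctions and shared links cut the routes into stretches, each containing a whole block. Every cycle uses at least two stretches, so $R$ has girth at least $12$. The graph $G$ is obtained from $R$ by adding a vertex $z$ adjacent to all posts. It has radius two and polynomial size.

An oriented cycle of $R$ is \emph{legal} if each of its $1$-links is directly followed by a $2$-link.

\medskip\noindent\emph{Claim 1. A legal cycle exists if and only if $\varphi$ is satisfiable. Every legal cycle has length at least $8m$.}

The routes of one true literal per clause form a legal cycle. Conversely, a legal cycle cannot traverse a $1$-link against the direction of its route, since a $3$-link would follow. It does contain a $1$-link, because deleting all $1$-links leaves a forest. From this link on, it must follow the route to the next junction: leaving the route at the end of a shared link would mean traversing a $1$-link backwards. For the same reason, it cannot enter a route backwards at a junction. Hence it consists of one whole route for each clause. No two of these conflict, as the cycle is simple, so $\varphi$ is satisfiable. Each route has length at least $8$.

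\medskip\noindent\emph{The closed sets of $G$.}
Let $h(x)$ be $1$ for posts and $2$ for inner vertices. By the girth bound, an $x$--$y$ path of $R$ is a shortest path of $G$ exactly if its length is at most $h(x)+h(y)$. It is the only shortest path exactly if the inequality is strict. Consequently, the non-empty closed sets avoiding $z$ are the vertex sets of those subtrees of $R$ in which any two vertices $x,y$ have distance less than $h(x)+h(y)$. We call them \emph{small}. Any two posts of a small set are partners. This gives the following property.
\begin{itemize}
\item[(S)] Let $xpqy$ be a $3$-link. A small set containing $x$, but neither $q$ nor a partner of $x$, consists of $x$ and some inner neighbors of $x$.
\end{itemize}
Here and below, a $3$-link may be read in either direction. A set $A\ni z$ is closed if and only if it satisfies the following conditions.
\begin{enumerate}[label=(\alph*)]
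\item With each inner vertex, $A$ contains the adjacent posts.
\item With both ends of a $2$-link, $A$ contains its middle vertex.
\item If $xpqy$ is a $3$-link, $q\in A$, and $A$ contains $x$ or a partner of $x$, then $x,p\in A$.
\end{enumerate}
Necessity follows from the description of shortest paths. For sufficiency, consider a shortest path with ends in $A$ and a non-empty interior outside $A$. By (a), it lies in $R$, and from an inner end it starts with $q,p,x$ along some $3$-link. Both ends cannot be inner, since the length is at most $4$ and no post lies on two $3$-links. If exactly one end is inner, the length is at most $3$ and (c) is violated. If both ends are posts, the path is a $2$-link and (b) is violated.

\medskip\noindent\emph{Claim 2. A maximal packing with a member $A\ni z$ is a partition.}

Since edges are closed, no singleton member is adjacent to an uncovered vertex. Members are connected and inner vertices have degree two, so we obtain:
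\begin{itemize}
\item[($*$)] If one neighbor of an inner vertex is uncovered, and the other is uncovered or in $A$, then the vertex itself is uncovered or in $A$.
\end{itemize}

Suppose first that some post is uncovered. Let $M$ consist of this post, together with its partner if it has an uncovered one. Obtain $A'$ from $A\cup M$ by adding the middle vertices of all $2$-links with both ends in $A\cup M$, and the vertex $p$ of every $3$-link $xpqy$ with $x\in M$ and $q\in A$. By ($*$), $A'$ misses the other members. It satisfies (a) and (b), so by maximality it violates (c) for some link $xpqy$.

If $q\in A'\setminus A$, then $p\in A$ by construction and $x\in A$ by (a), so there is no violation. Thus $q\in A$. If $x\in A\cup M$, then $p\in A'$, and again there is no violation. Thus $x\notin A\cup M$, and its partner $\bar x$ lies in $A\cup M$. Condition (c) for $A$ gives $\bar x\in M$. By the definition of $M$, the post $x$ is then covered, so it lies in a small member $B$. By (S), $B+\bar x$ is small, contradicting maximality. Hence all posts are covered.

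Now let $p$ be an uncovered inner vertex. Adding to a small set an inner neighbor of one of its posts gives a small set. Hence all posts adjacent to an uncovered inner vertex belong to $A$. By (b), $p$ lies on a $3$-link $xpqy$ with $x\in A$, and by (c), $q\notin A$. If $y\in A$, then $q$ is uncovered by ($*$), and $A+p+q$ is closed, a contradiction.

So $y$ lies in a small member $B$, and therefore $q$ is covered. As $\{q\}$ is not a member, $q\in B$. The set $A+p$ is not closed, so it violates (c) for the link $yqpx$. This means that $y$ has a partner in $A$. By (S), $B$ consists of $y$ and inner neighbors of $y$. But then $B+p$ is small, a contradiction.

\medskip\noindent\emph{Claim 3. A legal cycle yields a pinwheel with center $z$. A pinwheel of length $\ell$ with center $z$ yields a legal cycle of length at most $3\ell$.}

Cut a legal cycle after each $2$-link and each $3$-link. Every piece is a $2$-link, a $3$-link, or a $1$-link followed by a $2$-link. Removing the last post from every piece gives disjoint small sets. Each of them ends in an inner vertex adjacent to the first post of the next one, so they form a pinwheel with center $z$.

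Conversely, for a small set $B$, let $B^+$ be obtained by adding the posts adjacent to its inner vertices. Any two vertices of $B^+$ are joined within $B^+$ by a path of length at most $5$. By the girth bound, $B^+$ contains all paths of $R$ of length at most $3$ between its vertices. Hence $B^+\cup\{z\}$ satisfies (a)--(c) and is closed. In a pinwheel $(B_1,\ldots,B_\ell)$ with center $z$, each $B_{i+1}$ therefore contains a post $y_{i+1}$ adjacent to an inner vertex $w_i\in B_i$. The path from $y_i$ to $w_i$ in $B_i$ has length at most $2$. Together with the edge $w_iy_{i+1}$, it is a piece of one of the three kinds above. Since the $B_i$ are disjoint, these pieces form a legal cycle.

\medskip\noindent\emph{Conclusion.}
If $\varphi$ is satisfiable, then $G$ has a pinwheel by Claims 1 and 3. Conversely, suppose $G$ has a pinwheel of length $\ell$. A maximal extension of it is not a partition, so it leaves $z$ uncovered by Claim~2. By Proposition~\ref{pr:pinwheel}, there is a pinwheel of length at most $\ell$ with center $z$. Claims 3 and 1 show that $\varphi$ is satisfiable and that $3\ell\ge8m$, whence $\ell>k$. Thus $G$ is always $k$-Kakutani, and it is totally Kakutani if and only if $\varphi$ is unsatisfiable.
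\end{proof}

\end{document}
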